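# Approximate Equilibria in Mixed Mean Field Games beyond the Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed mean field games of Dayanıklı and Laurière, an agent's cost may depend on her own law as well as on the population. They proved, without a rate, that mean field equilibria are approximate equilibria of large finite games. The standard estimate is the sampling error $\rho_N$, of order $N^{-1/d}$ in dimension $d\ge3$. We keep their setting (drift equal to the control, quadratic control cost, bounded Wasserstein-Lipschitz costs) and assume nondegenerate isotropic noise. We show that the rate $\rho_N$ is sharp for mean field equilibria in general. It improves to the sharp rate $\rho_N^2+1/N$ when the own-law cost is convex and additively separated, as in every classical mean field game of this form. Other decentralized profiles do better. Under convexity alone, a symmetric one is an $O(1/N)$-Nash equilibrium in every dimension. Without convexity, for costs also Lipschitz in the own law and an initial moment of order greater than $d$, a possibly asymmetric one achieves $1/N$ for $d\le3$, $\sqrt{\log N}/N$ for $d=4$, and $N^{-1/2-2/d}$ for $d\ge5$, even if no mean field equilibrium exists. In general, no decentralized profile beats the order $1/N$.

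## 1 Introduction

### 1.1 Background

Mean field games (MFGs), introduced by Lasry and Lions (2007) and Huang et al. (2006), produce decentralized strategies for large games: each agent needs only her own information. Such a profile is judged by its *Nash gap*, the most that one agent can gain by deviating, even if she observes everybody.

To model restraint in the use of common pool resources, Dayanıklı and Laurière (2025), cited below as [DL], introduced two extensions. In the *mixed individual* (MI) model, each agent's cost depends on the population and on the law of her own state. In the *mixed population* (MP) model, a cooperative group interacts with a non-cooperative one. Their approximation results are Theorem 1, stated in dimension one, and Theorem 3. These assert that the gap of a mean field equilibrium tends to zero.

We ask how fast this happens, and how small the gap of a decentralized profile can be. The second question is delicate because dependence on the own law can make an agent's problem non-convex. Private randomization does not repair this, since it changes her law.

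### 1.2 Literature review

The usual proof of an $\epsilon$-Nash property compares each finite-agent cost with its mean field limit. For Wasserstein-Lipschitz data, it gives the convergence rate of an empirical measure; see Carmona and Delarue (2013, 2018), and Fujii (2019) for cooperative and non-cooperative populations. Djete and Touzi (2026) obtain convergence uniformly over initial states, for criteria that depend on conditional laws. In mean field control, Munoz (2026) proved that the empirical rate is the optimal rate for the value functions when $d\ge2$.

The faster rates that we know of need more structure. Han et al. (2021) remove the dependence on the dimension by assuming Lipschitz continuity for weaker metrics. Gaps of order $1/N$ were obtained for smooth models by Kolokoltsov et al. (2014) and for linear-quadratic models by Huang and Yang (2021). Jackson and Lacker (2023) and Cirant et al. (2025) compare distributed and full-information solutions under smoothness and convexity or monotonicity conditions. Our symmetric profile is, up to self-interaction, a distributed equilibrium in the sense of the latter paper.

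Our non-convex result is a purification theorem. Its closest relatives concern anonymous games with finitely many actions (Azrieli and Shmaya 2013, Daskalakis and Papadimitriou 2015, Cheng et al. 2017). There, rounding and moment matching give bounds that grow with the number of actions, whereas here an action is a law on path space. We borrow two tools to handle this. One is the vector balancing theorem of Banaszczyk (1990), used with the classical halving argument of discrepancy theory. The other is the complex Gaussian representation of permutation mixtures used by Han and Niles-Weed (2024).

### 1.3 Contributions and paper outline

We work with the dynamics and the bounded Lipschitz costs of [DL], in any dimension, with nondegenerate isotropic noise. No differentiability, monotonicity or short horizon is assumed. There are three contributions.

First, we find the worst-case gap of a mean field equilibrium. It is the sampling error in general, and its square when the own-law cost is convex and separated. For non-cooperative agents, the squared rate needs no further condition on the costs.

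Second, when the own-law cost is convex, we correct the mean field equilibrium so that its gap is $O(1/N)$ in every dimension. This order is optimal among decentralized profiles.

Third, we remove convexity, assuming Lipschitz dependence on the own law and an initial moment of order greater than $d$. The gap is then $o(N^{-1/2})$ in every dimension, and has the optimal order $1/N$ for $d\le3$. We do not know whether our rates for $d\ge4$ are optimal.

Section 2 presents the models and results. Section 3 adds a common pool resource, and Section 4 gives lower bounds. The proofs are in the appendices.

## 2 Mixed mean field models

### 2.1 Probabilistic background

Fix $T>0$. Let $\mathcal C=C([0,T];\mathbb R^d)$, with the supremum norm $\|\cdot\|$. Let $\Lambda$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We write $\mathcal L(X)$ for the law of $X$, $\langle h,\mu\rangle=\int h\,d\mu$, and $H(\cdot|\cdot)$ for relative entropy. For laws $\mu,\nu$ on $\mathcal C$ with time marginals $\mu_t,\nu_t$, set
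$$\mathbf d(\mu,\nu)=\int W_1(\mu_t,\nu_t)\,\Lambda(dt),\qquad \rho_N(\mu)=\mathbb E\,\mathbf d\Big(\frac1N\sum_{j=1}^N\delta_{Y^j},\mu\Big),$$
where the $Y^j$ are independent with law $\mu$.

By Fournier and Guillin (2015, Theorem 1), $\rho_N(\mu)\to0$ uniformly under a bound on the second moments of the $\mu_t$. Under that bound, $\rho_N=O(N^{-1/d})$ for $d\ge3$. Under a moment bound of order greater than two, $\rho_N=O(N^{-1/2})$ for $d=1$ and $\rho_N=O(N^{-1/2}\log N)$ for $d=2$.

Our rate without convexity is
$$s_N=\begin{cases}N^{-1},&d\le3,\\ N^{-1}\sqrt{\log(1+N)},&d=4,\\ N^{-1/2-2/d},&d\ge5.\end{cases}$$
Constants $C,c>0$ may change from line to line. They depend on the model but never on the population sizes.

We use the following two known results. In the first, $\sigma>0$ and $R$ is the law of $X_0+\sigma W$, where $X_0\sim\mu_0$ and $W$ is an independent Brownian motion.

**Fact 1** (Föllmer 1985; see also Lehec 2013). *On a filtered space, let $X_t=X_0+\int_0^t\alpha_sds+\sigma W_t$ with $X_0\sim\mu_0$ and $\alpha$ progressively measurable. If $Y$ is measurable at time zero and independent of $X_0$, then*
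$$\sigma^2H\big(\mathcal L(X,Y)\,|\,R\otimes\mathcal L(Y)\big)\le\tfrac12\mathbb E\int_0^T|\alpha_t|^2dt.$$
*Conversely, every $\nu$ with $\nu_0=\mu_0$ and $H(\nu|R)<\infty$ is the law of such an $X$ with $\frac12\mathbb E\int_0^T|\alpha_t|^2dt=\sigma^2H(\nu|R)$.*

**Fact 2** (Banaszczyk 1990). *Let $u_1,\dots,u_p$ lie in the unit ball of a Hilbert space, and let $A$ map their span linearly into a Hilbert space. There are signs such that $\|A\sum_j\pm u_j\|\le\|A\|_{\rm HS}$.*

### 2.2 Mixed individual mean field model

#### 2.2.1 Finite population model

Agent $i\in\{1,\dots,N\}$ has a private filtered probability space carrying $X^i_0\sim\mu_0$ and a $d$-dimensional Brownian motion $W^i$. The game is played on the product space, with the product filtration. A control is any square-integrable progressively measurable process, so it may use the information of all the agents. For a scalar $\sigma>0$, agent $i$ has dynamics and cost
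$$dX^i_t=\alpha^i_tdt+\sigma dW^i_t,\qquad \mathbb E\Big[\int_0^T\Big(\tfrac12|\alpha^i_t|^2+F(X^i_t,\mu^N_t,\mu^i_t)\Big)dt+g(X^i_T,\mu^N_T,\mu^i_T)\Big],\tag{1}$$
where $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$ and $\mu^i_t=\mathcal L(X^i_t)$.

**Definition 1.** A profile is an *$\epsilon$-Nash equilibrium* if no agent can lower her cost by more than $\epsilon$ by changing her control. The least such $\epsilon$ is its *gap*. The profile is *decentralized* if each $\alpha^i$ is defined on agent $i$'s private space. It is *symmetric* if the triples $(X_0^i,W^i,\alpha^i)$ have the same law.

Deviations are never required to be decentralized. Our standing assumption on the costs is that of [DL, Appendix A.1].

**(A)** The functions $F,g$ are Borel and bounded. They are $L$-Lipschitz in $(x,\mu)$ for $|\cdot|+W_1$, uniformly in the third argument $\mu'$. The law $\mu_0$ has a finite second moment.

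Individual statements will use some of the following conditions, each imposed on both $G=F$ and $G=g$.

**(C)** For every $\mu$, the map $\nu\mapsto\int G(x,\mu,\nu)\nu(dx)$ is convex along mixtures and $W_1$-lower semicontinuous.

**(S)** $G(x,\mu,\mu')=G_1(x,\mu)+G_2(x,\mu')$, with $G_1,G_2$ bounded and Borel.

**(L)** $G$ is also $L$-Lipschitz in $\mu'$, and $\mu_0$ has a finite moment of some order $q>d$.

Classical MFGs, where $\mu'$ is absent, satisfy (C) and (S). The interpolated costs $\lambda f_0(x,\mu)+(1-\lambda)f_0(x,\mu')$, with $f_0$ bounded and Lipschitz, satisfy (S). They satisfy (C) when the social cost $\int f_0(x,\nu)\nu(dx)$ is convex. For $d=1$, the moment condition in (L) follows from (A).

#### 2.2.2 Mean field model

Given a law $\mu$ on $\mathcal C$, the representative agent minimizes (1) with $\mu_t$ in place of $\mu^N_t$. The minimization is over all filtered spaces. In particular, as in the proofs of [DL], it includes controls adapted to larger filtrations.

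**Definition 2.** A pair $(\hat\alpha,\hat\mu)$ is a *mixed individual mean field Nash equilibrium* (MI-MFNE) if $\hat\alpha$ is optimal given $\hat\mu$ and its state process has law $\hat\mu$.

#### 2.2.3 Approximate equilibrium results

**Theorem 1** (Gap of an MI-MFNE). *Assume (A) and $\sigma>0$. Let $(\hat\alpha,\hat\mu)$ be an MI-MFNE, and let the $N$ agents use independent copies of $\hat\alpha$.*

*(i) The gap is at most $C(\rho_N(\hat\mu)+1/N)$.*

*(ii) Under (C) and (S), the gap is at most $C(\rho_N(\hat\mu)^2+1/N)$.*

The proof is in Appendix A.2. Part (i) is the standard estimate, included for comparison. Part (ii) gives $N^{-2/d}$ in place of $N^{-1/d}$ for $d\ge3$.

**Theorem 2** (Better decentralized profiles). *Assume (A) and $\sigma>0$.*

*(i) Under (C), for every $N$ there is a symmetric decentralized $C/N$-Nash equilibrium. These equilibria can be chosen so that their state laws are tight and every limit point is the law of an MI-MFNE.*

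*(ii) Under (L), for every $N$ there is a decentralized $Cs_N$-Nash equilibrium in which each agent uses a bounded Markov feedback of her own state.*

The proofs are in Appendices A.3 and B. Informally, the profile in (i) optimizes against a sample of size $N$ instead of a continuum. In (ii), the agents divide themselves among different near-optimal responses. They do so in a balanced way, so that the rounding errors largely cancel.

### 2.3 Mixed population mean field model

#### 2.3.1 Finite population and mean field models

There are $N^{\rm NC}$ non-cooperative and $N^{\rm C}$ cooperative agents, and $n=\min(N^{\rm NC},N^{\rm C})$. Each group has its own initial law and scalar volatility. Dynamics and costs have the form (1), with $F$ replaced, respectively, by
$$F^{\rm NC}(X^i_t,\mu^{N,\rm NC}_t,\mu^{N,\rm C}_t)\quad\text{and}\quad F^{\rm C}(X^i_t,\mu^{N,\rm NC}_t,\mathcal L(X^i_t)),$$
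and likewise for $g$. Here $\mu^{N,\rm NC}$ and $\mu^{N,\rm C}$ are the empirical measures of the two groups.

Following [DL, Definition 3], a profile is an *$(\epsilon^{\rm NC},\epsilon^{\rm C})$-equilibrium* if no non-cooperative agent can gain more than $\epsilon^{\rm NC}$, and no joint deviation of the cooperative group lowers its average cost by more than $\epsilon^{\rm C}$. Appendix B.1 of [DL] displays a variant in which the cooperative cost involves $\mu^{N,\rm C}$. We treat the model of their definition.

A *mixed population mean field equilibrium* (MP-MFE) is a pair of controls with state laws $\hat\mu^{\rm NC},\hat\mu^{\rm C}$. Each control must be optimal for its representative agent when the empirical measures are replaced by these laws.

#### 2.3.2 Approximate equilibrium result

**Theorem 3** (Rates for the MP model). *Assume that both volatilities are positive, that both initial laws have finite second moments, and that $F^{\rm NC},g^{\rm NC},F^{\rm C},g^{\rm C}$ are bounded and Lipschitz in all three arguments.*

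*(i) Given an MP-MFE, let $\rho=\rho_{N^{\rm NC}}(\hat\mu^{\rm NC})+\rho_{N^{\rm C}}(\hat\mu^{\rm C})$. Independent copies of its controls form an $(\epsilon^{\rm NC},\epsilon^{\rm C})$-equilibrium with*
$$\epsilon^{\rm NC}=C(\rho^2+1/n),\qquad\epsilon^{\rm C}=C(\rho+1/n).$$
*If the cooperative costs satisfy (C) and (S), one can take $\epsilon^{\rm C}=C(\rho^2+1/n)$.*

*(ii) If the cooperative costs satisfy (C), there is a decentralized $(C/n,C/n)$-equilibrium that is symmetric within each group.*

*(iii) If both initial laws have a finite moment of some order $q>d$, there is a decentralized $(Cs_n,Cs_n)$-equilibrium.*

This is proved together with Theorems 1 and 2.

## 3 Mixed mean field models with common pool resources

As in [DL, Section 3.1], let agent $i$ in the MI model perceive a resource stock
$$\dot K_t=b^K(t,K_t,\mu^N_t,\mu^i_t),\qquad K_0=k_0.$$
The stock enters $F$ and $g$ as an additional argument $k$, and the state dynamics remain those of (1).

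**Corollary 1.** *Let $\sigma>0$, and let (A) hold with Lipschitz continuity also in $k$. Let $b^K$ be bounded, Borel, and uniformly Lipschitz in $(k,\mu)$. Then Theorem 1(i) holds. If $b^K$ does not depend on $\mu'$, Theorems 1(ii) and 2(i) also hold, with $(\mu,k)$ in place of $\mu$ in (C) and (S).*

*Proof.* By Grönwall's lemma, the map from the population law to the path $K$ is Lipschitz from $\mathbf d$ to the supremum norm, uniformly in the own law. The total cost therefore satisfies (2) below. Appendix A uses only (2) and, where stated, convexity, lower semicontinuity and separation in the own law. These last properties are preserved when $K$ does not depend on the own law. ∎

## 4 Examples: sharpness of the rates

Take $T=\sigma=1$, $\mu_0=\delta_0$ and $F=0$, in any dimension. Let $\gamma$ be the standard Gaussian law and $\mathbf e$ a unit vector. Set
$$h(x)=\tanh(\mathbf e\cdot x),\qquad D(\mu)=\min\{1,W_1(\mu,\gamma)\}.$$
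Here $\rho_N$ denotes the sampling error of Wiener measure, which has exact order $N^{-1/d}$ for $d\ge3$.

**Theorem 4** (Lower bounds). *In this setting, there is $c>0$ such that the following hold for all large $N$.*

*(a) If $g=(D(\mu)-\langle h,\mu'\rangle)_+$, the zero control is an MI-MFNE with gap at least $c\rho_N$.*

*(b) If $g=h(x)D(\mu)$, the zero control is an MI-MFNE with gap at least $c\rho_N^2$.*

*(c) If $g=h(x)\langle h,\mu\rangle$, every decentralized profile has gap at least $c/N$.*

*(d) If $g=-|\langle h,\mu'-\mu\rangle|$, there is no MI-MFNE, and every symmetric decentralized profile has gap at least $c$.*

The proof is in Appendix C. All four examples satisfy (A) and (L). The first three satisfy (C), and (b) and (c) satisfy (S). Thus Theorems 1 and 2(i) are sharp, and so is Theorem 2(ii) for $d\le3$. Example (d) shows that asymmetry is necessary in Theorem 2(ii).

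Examples (a)–(c) also apply to the MP model with equal group sizes. Give cost (a) to the cooperative group, or cost (b) or (c) to the non-cooperative group, and set $F=g=0$ for the other group.

## 5 Conclusion

In these models, the sampling error limits the accuracy of a mean field equilibrium, but other decentralized profiles can do much better. With isotropic noise, the optimal gap is of order $1/N$ under (C) in every dimension, and under (L) for $d\le3$. The optimal rate under (L) for $d\ge4$ remains open. We have not treated drifts that depend on the population, or unbounded costs such as those of the fisheries model in [DL].

## Appendix A. Proofs for symmetric profiles

### A.1 A common framework

We treat one or two groups at once. Group $k$ has size $N_k$, and $n=\min_kN_k$. We omit the group index when it is clear.

In the MP model, a cooperative agent's cost does not involve the controls of the other cooperative agents. The gain from a joint deviation is therefore an average of gains from individual deviations. So in both models it suffices to bound individual gains.

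Let $\mathbf m$ be the vector of the groups' empirical measures on $\mathcal C$. An agent's cost is $\frac12\mathbb E\int_0^T|\alpha_t|^2dt+\mathbb E\Psi(X,\mathbf m,\mathcal L(X))$, where $\Psi$ collects the terms in $F$ and $g$. For some constant $B$,
$$|\Psi|\le B,\qquad|\Psi(x,\boldsymbol\mu,\nu)-\Psi(x,\tilde{\boldsymbol\mu},\nu)|\le L\sum_k\mathbf d(\mu^k,\tilde\mu^k).\tag{2}$$

Set $\mathcal E(\nu)=\sigma^2H(\nu|R)$ if $\nu_0=\mu_0$, and $\mathcal E(\nu)=\infty$ otherwise. All infima over $\nu$ below are taken over $\{\mathcal E<\infty\}$. Fact 1 gives
$$\int\|x\|^2\nu(dx)\le C(1+\mathcal E(\nu)).\tag{3}$$
Sublevel sets of $\mathcal E$ are weakly compact. By (3), they are compact for $W_1$ on $\mathcal C$.

For a list of laws $\underline\nu=(\nu^i)$, one per agent, let $Y=(Y^i)$ have independent components with these laws. Define the *sampled cost*
$$S(\nu;\underline\nu)=\mathcal E(\nu)+\mathbb E\int\Psi(x,\mathbf m(Y),\nu)\,\nu(dx).$$
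This function is the same for all agents in a group.

**Lemma 1** (Value of information). *Suppose that a decentralized profile has state laws $\nu^i$ and control costs $\frac12\mathbb E\int_0^T|\alpha^i_t|^2dt=\mathcal E(\nu^i)\le A_0$. Then agent $i$ can gain at most*
$$S(\nu^i;\underline\nu)-\inf_\nu S(\nu;\underline\nu)+C/n,$$
*where $C$ may depend on $A_0$.*

*Proof.* **Step 1: Removing the agent from the population.** Consider a deviation $\alpha$ with state $X$ and law $\nu$. We may assume that its control cost is at most $A_0+2B$, since otherwise it gains nothing.

Set $Y^j=X^j$ for $j\ne i$, and adjoin an independent path $Y^i\sim\nu^i$. By (2) and (3), replacing $\mathbf m$ by $\mathbf m(Y)$ changes the agent's cost by at most $C\mathbb E\|X-Y^i\|/n\le C/n$. The same estimate applies to her original control. Since $X^i$ is independent of $Y$, her original cost is at most $S(\nu^i;\underline\nu)+C/n$.

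**Step 2: The cost of correlation.** Reveal $Y^i$ and the other agents' entire private spaces at time zero. Then $W^i$ is still a Brownian motion. Fact 1 and the chain rule for entropy give
$$\tfrac12\mathbb E\int_0^T|\alpha_t|^2dt\ge\mathcal E(\nu)+\sigma^2I,\qquad I=H\big(\mathcal L(X,Y)\,|\,\nu\otimes\mathcal L(Y)\big).$$

**Step 3: The gain from correlation.** Let $Z(x,y)=\Psi(x,\mathbf m(y),\nu)-\mathbb E\Psi(x,\mathbf m(Y),\nu)$. Then $|Z|\le2B$ and $\mathbb EZ(x,Y)=0$ for each $x$. The Efron–Stein inequality, (2) and (3) give $\mathbb EZ(x,Y)^2\le C/n$. Hence $\mathbb Ee^{-Z(x,Y)/\sigma^2}\le1+C/n$, uniformly in $x$. The Donsker–Varadhan inequality yields
$$-\mathbb EZ(X,Y)\le\sigma^2I+C/n.$$
Combining the three steps, the deviation costs at least $S(\nu;\underline\nu)-C/n$. ∎

### A.2 The gap of a mean field equilibrium

*Proof of Theorems 1 and 3(i).* Fix a group and set $J(\nu)=\mathcal E(\nu)+\int\Psi(x,\hat{\boldsymbol\mu},\nu)\nu(dx)$. By Fact 1, the group's equilibrium law $\hat\mu$ minimizes $J$, and its control cost equals $\mathcal E(\hat\mu)$. Comparison with $R$ gives $\mathcal E(\hat\mu)\le2B$, so Lemma 1 applies. Write $S$ for the sampled cost of the equilibrium profile and $\rho=\sum_k\rho_{N_k}(\hat\mu^k)$.

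**Step 1: General costs.** By (2), $|S-J|\le L\rho$. The gain is therefore at most $2L\rho+C/n$.

**Step 2: Convex and separated costs.** Assume (C) and (S), which always hold for the non-cooperative group. Let $y$ be the total mass of $|\nu-\hat\mu|$, and let $\bar\nu=(\nu+\hat\mu)/2$. By Pinsker's inequality,
$$\tfrac12\mathcal E(\nu)+\tfrac12\mathcal E(\hat\mu)-\mathcal E(\bar\nu)=\tfrac{\sigma^2}2\big(H(\nu|\bar\nu)+H(\hat\mu|\bar\nu)\big)\ge\sigma^2y^2/8.$$
Together with (C) and $J(\bar\nu)\ge J(\hat\mu)$, this gives $J(\nu)-J(\hat\mu)\ge\sigma^2y^2/4$.

Under (S), $S(\nu)-J(\nu)=\langle b,\nu\rangle$ for a function $b$ that does not depend on $\nu$ and satisfies $|b|\le L\rho$. Consequently,
$$S(\hat\mu)-S(\nu)\le L\rho y-\sigma^2y^2/4\le L^2\rho^2/\sigma^2.$$
Lemma 1 concludes the proof. ∎

### A.3 The corrected equilibrium

*Proof of Theorems 2(i) and 3(ii).* Let $\mathcal K$ be the product over the groups of the compact convex sets $\{\mathcal E\le2B\}$. For $\boldsymbol\mu\in\mathcal K$, write $S(\nu;\boldsymbol\mu)$ for the sampled cost when every agent in group $k$ has law $\mu^k$.

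By (C), Fatou's lemma and strict convexity of entropy, $S(\cdot;\boldsymbol\mu)$ is strictly convex and lower semicontinuous. Comparison with $R$ shows that it has a unique minimizer, which lies in $\{\mathcal E\le2B\}$. Coupling the samples and using (2), we see that $S$ is Lipschitz in $\boldsymbol\mu$ for $W_1$ on $\mathcal C$, uniformly in $\nu$. The minimizers therefore define a continuous map from $\mathcal K$ to itself.

Schauder's theorem gives a fixed point. Implement its laws by Fact 1. By Lemma 1, the gap is at most $C/n$.

In the MI model, the fixed points $\mu^{(N)}$ lie in the compact set $\mathcal K$. Suppose that a subsequence converges to $\mu$, and define $J$ as in A.2 using $\mu$. Then
$$\sup_\nu|S(\nu;\mu^{(N)})-J(\nu)|\le L\rho_N(\mu^{(N)})+L\mathbf d(\mu^{(N)},\mu)\to0.$$
By lower semicontinuity, $\mu$ minimizes $J$. By Fact 1, it is the law of an MI-MFNE. ∎

## Appendix B. Proofs without convexity

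### B.1 Gibbs laws

Assume the hypotheses of Theorem 2(ii) or Theorem 3(iii). The following objects are defined separately for each group. We identify a density $f$ with the law $fR$.

Let $\Phi$ be the convex set of Borel functions $\varphi(t,y)$ that are $C^1$ in $y$, with $\varphi(t,0)=0$ and $|\nabla\varphi|\le2L$. Define
$$\hat\varphi(x)=\int\big(\varphi(t,x_t)-\varphi(t,x_0)\big)\Lambda(dt),\qquad f_\varphi=\frac{e^{-\hat\varphi/\sigma^2}}{\mathbb E_R[e^{-\hat\varphi/\sigma^2}\mid x_0]},$$
and let $\mathcal G=\{f_\varphi:\varphi\in\Phi\}$. These laws have initial marginal $\mu_0$.

Let $\omega(x)=2L(T+1)\sigma^{-2}\sup_t|x_t-x_0|$ and $\Gamma=e^\omega\,\mathbb E_Re^\omega$. Then $\Gamma\ge1$ has moments of all orders under $R$, and
$$\Gamma^{-1}\le f\le\Gamma\qquad(f\in\mathcal G).\tag{4}$$
In particular, $\mathcal E$ is bounded on $\mathcal G$.

With $x_0$ fixed, the Malliavin derivative of $f=f_\varphi$ with respect to the path $x$ is
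$$D_sf=-\sigma^{-2}f\int_{[s,T]}\nabla\varphi(r,x_r)\,\Lambda(dr).\tag{5}$$
By the Clark–Ocone formula, Girsanov's theorem and the Markov property, $fR$ is generated by the feedback
$$\alpha(t,y)=-\mathbb E_{fR}\Big[\int_{[t,T]}\nabla\varphi(r,x_r)\Lambda(dr)\,\Big|\,x_t=y\Big].\tag{6}$$
This feedback is bounded by $2L(T+1)$ and has control cost $\mathcal E(f)$.

Let $\|u\|_*^2=\int u^2(1+\|x\|)\Gamma^5\,dR$, and use the same notation for the Hilbert tensor norm. This norm is bounded on $\mathcal G$. For a finitely supported probability $\pi$ on $\mathcal G$, write $\bar\pi=\int f\,\pi(df)$. Define
$$\Delta(\pi,\pi')=\mathbf d(\bar\pi,\bar\pi')+\|\bar\pi-\bar\pi'\|_*^2+\Big\|\int f\otimes f\,(\pi-\pi')(df)\Big\|_*^2.$$
Along a chain of three steps, $\Delta$ satisfies the triangle inequality up to a factor of three.

### B.2 Approximate equilibrium

*Proof of Theorems 2(ii) and 3(iii).* We use Lemmas 2–4, which are proved afterwards.

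**Step 1: Reduction to finitely many actions.** For every profile, the function $S(\cdot;\underline\nu)-\mathcal E$ is $2L$-Lipschitz for $\mathbf d$. By Lemma 2, the infimum of $S$ can be taken over $\mathcal G$. This set is totally bounded for $\mathbf d(f,f')+|\mathcal E(f)-\mathcal E(f')|$. Hence each group has a finite set $\mathcal S_k$ of Gibbs laws such that, for every profile,
$$\min_{f\in\mathcal S_k}S_k(f;\underline\nu)\le\inf_\nu S_k(\nu;\underline\nu)+1/n.\tag{7}$$

**Step 2: A continuous auxiliary game.** Let $\mathcal P$ be the product of the probability simplices on the sets $\mathcal S_k$. For $\pi=(\pi_k)\in\mathcal P$, apply Lemma 3 in each group. This gives a profile $\underline f(\pi)$ whose laws in group $k$ belong to the support of $\pi_k$. Their empirical distribution is within $Cs_n$ of $\pi_k$ for $\Delta$.

Cover $\mathcal P$ by finitely many open sets $\{\pi:\sum_k\Delta(\pi_k,\pi_k^l)<1/n\}$. Let $(\chi_l)$ be a subordinate partition of unity, and set
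$$c_k(f,\pi)=\sum_l\chi_l(\pi)\,S_k(f;\underline f(\pi^l)).$$
These costs are continuous in $\pi$. Kakutani's theorem gives $\pi^*\in\mathcal P$ such that each $\pi^*_k$ is supported on the minimizers of $c_k(\cdot,\pi^*)$ in $\mathcal S_k$.

**Step 3: Conclusion.** Let $\underline f^*=\underline f(\pi^*)$. Suppose that $\chi_l(\pi^*)>0$. In each group, the empirical distributions of $\underline f^*$ and $\underline f(\pi^l)$ are then within $Cs_n$ for $\Delta$.

Apply Lemma 4 to one group at a time. Its test functions are $F$ and $g$, integrated over the agent's state and over the sample of the other group, if there is one. They remain bounded and $L$-Lipschitz. Averaging over $l$, we obtain
$$|S_k(f;\underline f^*)-c_k(f,\pi^*)|\le Cs_n\qquad(f\in\mathcal S_k).$$
By (7), every agent's law in $\underline f^*$ minimizes her sampled cost up to $Cs_n$. Implement these laws by (6) and apply Lemma 1. ∎

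**Lemma 2** (Gibbs laws suffice). *If $\mathcal E(\nu)<\infty$, then $\inf_{f\in\mathcal G}\{\mathcal E(f)+2L\,\mathbf d(f,\nu)\}\le\mathcal E(\nu)$.*

*Proof.* Define
$$\Theta(\varphi)=-\sigma^2\,\mathbb E_R\log\mathbb E_R[e^{-\hat\varphi/\sigma^2}\mid x_0]-\langle\hat\varphi,\nu\rangle.$$
The Gibbs variational principle, applied conditionally on $x_0$, gives
$$\Theta(\varphi)=\mathcal E(f_\varphi)+\langle\hat\varphi,f_\varphi-\nu\rangle\le\mathcal E(\nu).$$
Along the segment from $\varphi$ to $\psi\in\Phi$, the initial derivative of $\Theta$ is $\langle\hat\psi-\hat\varphi,f_\varphi-\nu\rangle$. By (4), the second derivative is at least $-\sigma^{-2}\int(\hat\psi-\hat\varphi)^2\Gamma\,dR\ge-C$.

Fix $s\in(0,1)$ and choose $\varphi$ with $\Theta(\varphi)\ge\sup\Theta-s^2$. Comparison with $\varphi+s(\psi-\varphi)$ gives
$$\langle\hat\psi,f_\varphi-\nu\rangle\le\langle\hat\varphi,f_\varphi-\nu\rangle+Cs.$$
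The two laws have the same initial marginal and $W_1$-continuous flows. By Kantorovich duality, the supremum of the left side over $\psi\in\Phi$ is $2L\mathbf d(f_\varphi,\nu)$. Thus $\mathcal E(f_\varphi)+2L\mathbf d(f_\varphi,\nu)\le\mathcal E(\nu)+Cs$. Let $s\downarrow0$. ∎

### B.3 Balanced rounding

**Lemma 3.** *For every finitely supported probability $\pi$ on $\mathcal G$ and every $N$, there are $f_1,\dots,f_N$ in its support such that $\Delta(\frac1N\sum_i\delta_{f_i},\pi)\le Cs_N$.*

*Proof.* **Step 1: A linear representation of the marginals.** Let $\gamma_s$ be the density of $\sigma W_s$. For each $f\in\mathcal G$, fix $\varphi$ with $f=f_\varphi$ and set $\xi^f_r(x)=f(x)\nabla\varphi(r,x_r)$. These vectors are bounded in $\mathcal H_0=L^2(\Lambda\otimes R;\mathbb R^d)$.

For smooth $\psi$ with bounded derivatives, Itô's formula under $R$ gives
$$\psi(x_t)=(\gamma_t*\psi)(x_0)+\int_0^t(\gamma_{t-s}*\nabla\psi)(x_s)\cdot dx_s.$$
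We use $\mathbb E_R[f\mid x_0]=1$, formula (5), and the Gaussian integration by parts $\mathbb E_R[f\int u_s\cdot dx_s]=\sigma^2\mathbb E_R\int u_s\cdot D_sf\,ds$ for bounded adapted $u$. They yield
$$\int\psi(x_t)(f-1)\,dR=-\int\nabla\psi(y)\cdot V^f_t(y)\,dy,$$
where
$$V^f_t(y)=\int\mathbb E_R\Big[\xi^f_r\int_0^{r\wedge t}\gamma_{t-s}(y-x_s)\,ds\Big]\Lambda(dr).$$
By Kantorovich duality,
$$\mathbf d(\bar\pi,\bar\pi')\le\Big\|\int V^f\,(\pi-\pi')(df)\Big\|_{L^1(\Lambda\otimes dy)}.\tag{8}$$

**Step 2: A Hilbert–Schmidt part and a small remainder.** Fix $\tau\in(0,T]$. Write $V^f=A\xi^f+\tau U^f$, where $A\xi^f$ is the contribution of $s\le t-\tau$. View $A$ as an integral operator from $\mathcal H_0$ to
$$\mathcal H_1=L^2\big(\Lambda(dt)\otimes(1+|y|)^qdy;\mathbb R^d\big).$$
Since $q>d$, the norm of $\mathcal H_1$ dominates the norm in (8), up to a constant.

For $s<t$, the process $\gamma_{t-s}(y-x_s)$ is an $R$-martingale. Hence, for $t>\tau$,
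$$\mathbb E_R\Big(\int_0^{t-\tau}\gamma_{t-s}(y-x_s)ds\Big)^2\le2\int_0^{t-\tau}(t-s)\,\mathbb E_R\gamma_{t-s}(y-x_s)^2\,ds.$$
We have $\gamma_{t-s}^2\le C(t-s)^{-d/2}\gamma_{t-s}$ and $\mathbb E_R(1+|x_t|)^q\le C$. Integrating the squared kernel of $A$ therefore gives
$$\|A\|_{\rm HS}^2\le C\kappa,\qquad\kappa=1+\int_\tau^Ts^{1-d/2}ds.$$

By (4), the remainder satisfies
$$|U^f_t(y)|\le v_t(y):=\frac{2L(T+1)}\tau\,\mathbb E_R\Big[\Gamma\int_{(t-\tau)_+}^t\gamma_{t-s}(y-x_s)ds\Big],$$
and $\int v_t(y)dy\le C$. So $U^f$ is bounded in $\mathcal H_2=L^2(\Lambda(dt)\otimes dy/v_t(y);\mathbb R^d)$, uniformly in $f$ and $\tau$. By Cauchy–Schwarz, the norm of $\mathcal H_2$ also dominates the norm in (8), up to a constant independent of $\tau$.

**Step 3: Halving.** Let $\zeta^f=(U^f,f,f\otimes f)$, with the norm $\|\cdot\|_*$ on the last two components. The vectors $(\xi^f,\zeta^f)$ are uniformly bounded in a Hilbert direct sum.

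Given a list of $2p$ elements of $\mathcal G$, pair them and form the $p$ differences of the corresponding vectors. Their span has dimension at most $p$. On this span, the operator $\kappa^{-1/2}A\oplus p^{-1/2}\mathrm{Id}$ has Hilbert–Schmidt norm at most $C$. Choose signs by Fact 2, and keep one element of each pair accordingly. The average of $A\xi^f$ over the list changes by at most $C\sqrt\kappa/p$. The average of $\zeta^f$ changes by at most $C/\sqrt p$.

For $j$ large, there is a list of $2^jN$ elements of the support of $\pi$ whose two averages are within $1/N$ of those under $\pi$. Halve it $j$ times. The errors form geometric series, with totals at most $C\sqrt\kappa/N$ and $C/\sqrt N$. By (8), the final list satisfies
$$\Delta\le C\Big(\frac{\sqrt\kappa}N+\frac\tau{\sqrt N}+\frac1N\Big).$$
Take $\tau=TN^{-2/d}$. Then $\kappa$ is $O(1)$ for $d\le3$, $O(\log(1+N))$ for $d=4$, and $O(N^{1-4/d})$ for $d\ge5$. In each case the bound is $Cs_N$. ∎

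### B.4 Matching two moments

**Lemma 4.** *Let $(f_i)_{i\le N}$ and $(f_i')_{i\le N}$ be lists in $\mathcal G$, with empirical distributions $\pi$ and $\pi'$. Let $m$ and $m'$ be the empirical measures of independent paths with laws $(f_i)$ and $(f_i')$, respectively. If $G_t(\mu)$ is jointly measurable, bounded by $B$, and $L$-Lipschitz in $\mu$ for $W_1$, then*
$$\int\big|\mathbb EG_t(m_t)-\mathbb EG_t(m'_t)\big|\,\Lambda(dt)\le C\big(\Delta(\pi,\pi')+1/N\big).$$

*Proof.* Set $\delta=\bar\pi-\bar\pi'$, $\varepsilon=\|\delta\|_*$ and $c_0=\int\Gamma^{-1}dR$. Since $G$ is bounded, we may assume that $16\varepsilon^2\le c_0$.

**Step 1: Making the averages equal.** Let $O=\{|\delta|>1/(2\Gamma)\}$, so that $\mathbf 1_O\le4\delta^2\Gamma^2$. Define
$$a_i=\int_O(f_i-\bar\pi)\,dR,\qquad r_i=(f_i-\bar\pi)\mathbf 1_O-\frac{a_i}{c_0\Gamma},\qquad\tilde f_i=f_i-\delta-r_i.$$
Then $\int r_i\,dR=0$ and $\sum_ir_i=0$. Since $|f_i-\bar\pi|\le\Gamma$, the bound on $\mathbf 1_O$ gives
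$$|a_i|\le4\varepsilon^2,\qquad\int\|x\|\,|r_i|\,dR\le C\varepsilon^2,\qquad\int r_i^2\,\Gamma\,dR\le C\varepsilon^2.\tag{9}$$
The function $\tilde f_i-a_i/(c_0\Gamma)$ equals $f_i-\delta$ outside $O$ and $\bar\pi'$ on $O$. Thus $(4\Gamma)^{-1}\le\tilde f_i\le2\Gamma$. The $\tilde f_i$ are therefore probability densities, with average $\bar\pi'$.

By duality and (9), $\mathbf d(f_i,\tilde f_i)\le\mathbf d(\bar\pi,\bar\pi')+C\varepsilon^2$. For each fixed $t$, couple the time-$t$ marginals optimally, independently across $i$. This shows that replacing $(f_i)$ by $(\tilde f_i)$ changes the quantity to be estimated by at most $C\Delta(\pi,\pi')$.

**Step 2: Comparing lists with equal averages.** Let $P=\bar\pi'R$, $h_i=\tilde f_i/\bar\pi'$ and $h_i'=f_i'/\bar\pi'$. Both lists have average one. Their squared $L^2(P)$ norms are at most $4\int\Gamma^3dR$. The pointwise minimum of each list has $P$-integral at least $c_0/4$. So Lemma 5 below applies.

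Since $1/\bar\pi'\le\Gamma$, (9) gives $\|h_i-f_i/\bar\pi'\|_{L^2(P)}\le C\varepsilon$. In the notation of Lemma 5, it follows that
$$\|\Sigma-\Sigma'\|_{\rm HS}\le\Big\|\int f\otimes f\,(\pi-\pi')(df)\Big\|_*+C\varepsilon\le C\sqrt{\Delta(\pi,\pi')}.$$
The function $G_t(\frac1N\sum_i\delta_{x^i_t})$ is symmetric in the $N$ paths. By Efron–Stein, its variance under $P^{\otimes N}$ is at most $C/N$. Center it and apply Cauchy–Schwarz and Lemma 5. Its expectations under the two product laws differ by at most
$$CN^{-1/2}\big(\sqrt{\Delta(\pi,\pi')}+N^{-1/2}\big)\le C\big(\Delta(\pi,\pi')+1/N\big).\qquad∎$$

The Gaussian representation and the arithmetic–geometric mean bound in the next proof follow Han and Niles-Weed (2024). They compare a permutation mixture with an i.i.d. law. We compare two permutation mixtures and use the cancellation of their second moments.

**Lemma 5.** *Let $h_1,\dots,h_N$ be probability densities with respect to a probability $P$, such that*
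$$\frac1N\sum_ih_i=1,\qquad\|h_i\|_{L^2(P)}\le M,\qquad\int\min_ih_i\,dP\ge b>0.$$
*Let $\Sigma=\frac1N\sum_i(h_i-1)\otimes(h_i-1)$, and let $\Pi$ be the average of $h_1\otimes\dots\otimes h_N$ over all permutations. Let $(h_i')$ be another such list, with corresponding $\Sigma'$ and $\Pi'$. Then*
$$\|\Pi-\Pi'\|_{L^2(P^{\otimes N})}\le C(M,b)\big(\|\Sigma-\Sigma'\|_{\rm HS}+N^{-1/2}\big).$$

*Proof.* **Step 1: A spectral gap.** The Markov kernel $k(x,y)=\frac1N\sum_ih_i(x)h_i(y)$ is at least $\min_ih_i(y)$. If $\int v\,dP=0$, then
$$\Sigma v(y)=\int v(x)\big(k(x,y)-\min_ih_i(y)\big)P(dx),$$
so $\|\Sigma v\|_{L^1}\le(1-b)\|v\|_{L^1}$. The range of $\Sigma$ consists of centered functions. Its eigenvalues $\lambda_j$ therefore lie in $[0,1-b]$, and their sum is at most $M^2$.

**Step 2: Gaussian representation.** Choose a real orthonormal basis $e_0=1,e_1,\dots,e_p$ of the span of both lists. Let $z_0,\dots,z_p$ be independent standard complex Gaussians. Set $\eta_i=\sum_{j\ge1}z_j\int h_ie_j\,dP$, and define $\eta_i'$ likewise. Both lists $(\eta_i)$ and $(\eta_i')$ sum to zero.

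The inner product of two symmetrized products is $1/N!$ times the permanent of the matrix of pairwise inner products. By Wick's formula,
$$\|\Pi-\Pi'\|^2_{L^2}=\frac1{N!}\,\mathbb E\Big|\prod_i(z_0+\eta_i)-\prod_i(z_0+\eta'_i)\Big|^2.\tag{10}$$
Let $r=|z_0|^2$, which is exponential with mean one. Let $Q=\frac1N\sum_i|\eta_i|^2$, and define $Q'$ likewise. The arithmetic–geometric mean inequality and Step 1 give
$$\prod_i|z_0+\eta_i|^2\le(r+Q)^N,\qquad\mathbb Ee^{(1+b)Q}=\prod_j\frac1{1-(1+b)\lambda_j}\le C.\tag{11}$$
The same bounds hold for the primed list. Set $a=b/3$, so that $(1+a)/(1-a)\le1+b$.

**Step 3: The event $r<(1-a)N$.** For $y\ge0$, we have $y^N/N!\le(1+a)^{-N}e^{(1+a)y}$. By (11), this event contributes to (10) at most
$$C(1+a)^{-N}\int_0^{(1-a)N}e^{ar}dr\le Ce^{-a^2N/2}.$$

**Step 4: The event $r\ge(1-a)N$.** Set $w_i=\eta_i/z_0$ and $\Xi=\prod_i(1+w_i)$, and define $w_i'$ and $\Xi'$ likewise. By (11), $|\Xi|^2\le e^{Q/(1-a)}$. Moreover,
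$$|\Xi-\Xi'|\le C(|\Xi|+|\Xi'|)\Big(\Big|\sum_i(w_i^2-w_i'^2)\Big|+\sum_i(|w_i|^3+|w_i'|^3)\Big).$$
If all the $w_i,w_i'$ have modulus at most $1/2$, this follows by expanding the logarithms, whose linear terms sum to zero. Otherwise the sum of cubes is at least $1/8$, and the inequality is immediate.

The last bracket is at most $CZ$, where
$$Z=\Big|\frac1N\sum_i(\eta_i^2-\eta_i'^2)\Big|+N^{-3/2}\sum_i(|\eta_i|^3+|\eta_i'|^3).$$
The first term is the modulus of a Gaussian quadratic form with $L^2$ norm $\sqrt2\|\Sigma-\Sigma'\|_{\rm HS}$. By equivalence of moments for Gaussian polynomials of fixed degree,
$$\|Z\|_{L^u}\le C_u\big(\|\Sigma-\Sigma'\|_{\rm HS}+N^{-1/2}\big)\qquad(1\le u<\infty).$$
The variables $Q,Q',Z$ are independent of $r$, and $\mathbb Er^N=N!$. The contribution of this event to (10) is therefore at most
$$C\,\mathbb E\big[(e^{Q/(1-a)}+e^{Q'/(1-a)})Z^2\big]\le C\big(\|\Sigma-\Sigma'\|^2_{\rm HS}+1/N\big),$$
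by Hölder's inequality with exponent $1+a$ and (11). ∎

## Appendix C. Proofs for the examples

*Proof of Theorem 4.* Let $m$ be the empirical measure of $N$ independent samples from $\gamma$, and let $w=\mathbb ED(m)$. By scaling, $\mathbb EW_1(m,\gamma)$ is a constant multiple of $\rho_N$. Testing against $x\mapsto\mathbf e\cdot x$ shows that it is at least $cN^{-1/2}$. By Efron–Stein, $W_1(m,\gamma)$ has variance at most $C/N$. Since $y-y^2\le\min(1,y)\le y$ for $y\ge0$, we obtain, for large $N$,
$$w\asymp\rho_N,\qquad w\ge cN^{-1/2},\qquad\mathbb ED(m)^2\le Cw^2.$$
Write $h'$ for the derivative of $h$ in direction $\mathbf e$. It is positive everywhere. In (a) and (b), the zero control has mean field cost zero against Wiener measure, and no control has negative cost. It is therefore an MI-MFNE.

**(a)** The zero profile costs $w$. A constant deviation $a\mathbf e$, with $0<a\le1$, gives $\langle h,\mu'\rangle\ge ca$ and changes $D(\mu_1^N)$ by at most $a/N$. Since $(y-ca)_+\le y^2/(4ca)$, it costs at most
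$$a^2/2+a/N+Cw^2/a.$$
Take $a$ to be a large fixed multiple of $w$. For large $N$, this cost is at most $w/2$.

**(b)** Let one agent, whose terminal state is $X\sim\gamma$, switch to $-a\mathbf e$ with $0<a\le1$. This changes $D$ by at most $a/N$ and $h$ by at most $a$. In the cost difference, replace her atom in $D$ by an independent copy. Her gain is then seen to be at least
$$w\,\mathbb E[h(X)-h(X-a\mathbf e)]-\frac{a^2}2-\frac{Ca}N\ge caw-\frac{a^2}2-\frac{Ca}N.$$
Taking $a$ to be a small fixed multiple of $w$ gives a gain of order $w^2$.

**(c)** An agent whose control cost exceeds $3$ gains at least $1$ by using the zero control. Assume therefore that all control costs are at most $3$. By Fact 1, the terminal laws lie in the weakly compact set $\{H(\cdot|\gamma)\le3\}$, whose elements have densities. Hence there is $v>0$ such that, for every $j$,
$$\operatorname{Var}h(X^j_1)\ge v,\qquad\mathbb Eh'(X^j_1)\ge v.$$
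Also $\mathbb E|X^j_1-X^j_{1-u}|^2\le Cu$. Fix $u\in(0,1)$ with $Cu\le v/2$. The conditional expectation of $h(X^j_1)$ at time $1-u$ then has variance at least $v/2$. Set
$$Y=\frac1N\sum_{j\ne1}h(X^j_1),\qquad M=\mathbb E[Y\mid\mathcal F_{1-u}]-\mathbb EY.$$
The variable $M$ is centered and independent of agent 1's private space, and $\mathbb E[MY]=\mathbb EM^2\ge c/N$.

Let agent 1 add $-(a/u)M\mathbf e$ to her control on $[1-u,1]$. By independence, her control cost rises by exactly $a^2\mathbb EM^2/(2u)$. Her terminal cost is $h(X^1_1)^2/N+h(X^1_1)Y$. By Taylor's formula, its expectation changes by at most
$$-a\,\mathbb Eh'(X^1_1)\,\mathbb EM^2+Ca^2\,\mathbb EM^2.$$
She therefore gains at least $(av-Ca^2)\mathbb EM^2$. For a small fixed $a>0$, this is at least $c/N$.

**(d)** As in (c), we may assume that the common control cost is at most $3$. Let one agent add $+a\mathbf e$ or $-a\mathbf e$ to her control, with $0<a\le1$. Averaged over the two choices, her control cost rises by $a^2/2$.

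Her terminal state has bounded second moment, so each choice moves $\langle h,\mu'\rangle$ by at least $ca$. Before and after the deviation, $\langle h,\mu^N_1\rangle$ is within $CN^{-1/2}$ in $L^1$ of the original value of $\langle h,\mu'\rangle$. One of the two deviations therefore gains at least $ca-a^2/2-CN^{-1/2}$. For a small fixed $a$ and large $N$, this is bounded below by a positive constant. The same argument, without the last error term, rules out an MI-MFNE. ∎
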